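\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\omegab}{\boldsymbol\omega}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
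\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Error Bounds for Operator Learning\\ with Cauchy Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature operator learning approximates a map between function spaces by solving linear interpolation problems. Liao, Needell, and Schaeffer bounded its generalization error through the condition number of the random feature matrix, using several Bernstein inequalities. We give a shorter proof that quotes no concentration result beyond Markov's inequality. Their central estimate, for learning a function, does not need the condition number: it follows from the interpolation conditions and one scalar inequality. The argument also removes one of the three error terms, the separation and scale conditions, and the restriction to Cauchy frequencies. Their operator bound then follows from a one-sided stability estimate, which we prove directly.
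\end{abstract}

\section{Introduction}

Many tasks in scientific computing require solving one partial differential equation for a large number of inputs. Operator learning replaces the repeated solves by a surrogate for the solution operator, fitted to examples. In the kernel framework of \cite{BDHO}, the surrogate samples the input function, applies a learned finite-dimensional map, and interpolates the result; see \cite{Kempf} for a recent analysis. Liao, Needell, and Schaeffer \cite{LNS} built such a surrogate from random Fourier features \cite{RR} with Cauchy frequencies. They proved a generalization error bound for functions \cite[Theorem 3.1]{LNS} and deduced one for operators \cite[Theorem 4.3]{LNS}.

Their proof of the function bound follows the conditioning approach of \cite{CS} and passes through seven intermediate results. It compares the trained model $f^\sharp$ with a truncated Monte Carlo approximation $f^*$ of the target $f$, of the kind used in \cite{LN}. The bias, the fluctuation, and the coefficient norm of $f^*$ are estimated separately. The matrix Bernstein inequality then controls both extreme singular values of the feature matrix, and the pseudo-inverse is used to compare the coefficients of $f^*$ and $f^\sharp$. Later work has kept these tools. In \cite{YS} the conditioning argument is extended to Student's $t$ frequencies, with the generalization bounds inherited from \cite{LNS}, and in \cite{CLZ} the truncated model is used for approximation in $H^1$. An analysis without matrix concentration appears in \cite{LN}, but it treats ridge regression with random samples rather than interpolation at fixed points.

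Our starting point is that the coefficients never have to be compared. They enter \cite{LNS} only to control $f^*-f^\sharp$ at the sample points. At those points $f^\sharp=f$, so this difference is the Monte Carlo error $f^*-f$, which must be estimated anyway. This leads to the following results.
\begin{itemize}
\item {\bf Function Learning without Conditioning.} Theorem \ref{main} contains \cite[Theorem 3.1]{LNS}, constants included. It holds for every frequency density and every interpolant, as soon as there are as many features as points. Its proof involves no singular values and no coefficient norms.
\item {\bf A Single Monte Carlo Estimate.} One scalar inequality controls the bias and the fluctuation of $f^*$ together. It is a variant of Catoni's device for mean estimation \cite{Catoni}; see \cite{CG} for thresholded means of vectors. Working with the hyperbolic cosine of a norm is also classical \cite{Pinelis}.
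\item {\bf Operator Learning.} Theorem \ref{operator} gives \cite[Theorem 4.3]{LNS} with smaller constants in the error bound. Here we keep the error decomposition of \cite{BDHO,LNS}. The bound contains a stability factor, so the smallest singular value is still needed. We estimate it by the method of Ahlswede and Winter \cite{AW} (see also \cite{Tropp}), which is elementary for rank-one summands.
\end{itemize}
Section \ref{Sec:problem} recalls the method. Section \ref{Sec:RF} treats functions, and Section \ref{Sec:Operator} treats operators.

{\bf Notations.} We write $[N]=\{1,\dots,N\}$ and $i=\sqrt{-1}$. Vectors and matrices are set in bold, $\Ab^*$ is the conjugate transpose of $\Ab$, and $\|\cdot\|_2$ is the Euclidean norm. For Hermitian matrices, $\Ab\succeq\Bb$ means that $\Ab-\Bb$ is positive semidefinite. The indicator of a condition $E$ is $\ind_E$, and $\vol$ is Lebesgue measure. All maps are taken to be measurable.

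\section{Problem Statement}
\label{Sec:problem}

Let $\Uc$ and $\Vc$ be spaces of complex-valued functions on compact Euclidean domains $D_\Uc$ and $D_\Vc$, with the $L^2$ norms. The sampling operators $S_\Uc$ and $S_\Vc$ evaluate a function on a set $X\subset D_\Uc$ of $n$ points and on a set $Y\subset D_\Vc$ of $m$ points, respectively. We wish to approximate $G:\Uc\to\Vc$ from the vectors $\ub_\ell=S_\Uc u_\ell$ and $S_\Vc G(u_\ell)$, $\ell\in[M]$. Training and test inputs are real-valued, so $\ub_\ell\in\R^n$.

\begin{assumption}
\label{as:G}
The operator $G$ is $L_G$-Lipschitz, and $S_\Vc$ has finite operator norm $\|S_\Vc\|$.
\end{assumption}

\subsection{Random Feature Interpolation}

Let $\omegab_1,\dots,\omegab_N\in\R^d$ be independent with density $\rho$. Given distinct points $\xb_1,\dots,\xb_m\in\R^d$, the feature matrix $\Ab\in\C^{m\times N}$ has entries $\Ab_{j,k}=\exp(i\langle\omegab_k,\xb_j\rangle)$. An \emph{interpolant} of $\zb\in\C^m$ is a function
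\begin{equation}
\label{model}
\xb\mapsto\sum_{k=1}^N c_k\exp(i\langle\omegab_k,\xb\rangle)\qquad\text{with }\Ab\cb=\zb.
\end{equation}
When $\Ab$ has rank $m$, the \emph{min-norm interpolant} is the one with $\cb=\Ab^*(\Ab\Ab^*)^{-1}\zb$. It is linear in $\zb$. Vector-valued data are interpolated one component at a time.

\subsection{Random Feature Operator Learning}

Let $R_\Uc:\R^n\to\Uc$ and $R_\Vc:\C^m\to\Vc$ be min-norm interpolation on $X$ and on $Y$. Let $\hat F:\R^n\to\C^m$ be the min-norm interpolant of the values $S_\Vc G(u_\ell)$ at the points $\ub_\ell$. Each of these three maps uses its own independent draw of $N$ frequencies. The estimator of \cite{LNS} is
\[
\hat G=R_\Vc\circ\hat F\circ S_\Uc .
\]

\section{Random Feature Generalization Error}
\label{Sec:RF}

\subsection{Set-up and Notations}

Throughout this section $\rho$ is an arbitrary probability density on $\R^d$. The space $\Fc(\rho)$ consists of the functions
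\[
f(\xb)=\E_{\omegab\sim\rho}\big[\alpha(\omegab)\exp(i\langle\omegab,\xb\rangle)\big]\qquad\text{with}\qquad \|f\|_\rho^2:=\E|\alpha(\omegab)|^2<\infty.
\]
The choice in \cite{LNS} is the Cauchy density of scale $\gamma>0$,
\begin{equation}
\label{cauchy}
\rho(\omegab)=\prod_{j=1}^d\frac{\gamma}{\pi(\gamma^2+\omega_j^2)},\qquad\text{for which}\qquad \E\exp(i\langle\omegab,\xb\rangle)=\exp(-\gamma\|\xb\|_1).
\end{equation}
Fix $f\in\Fc(\rho)$, a compact set $D\subset\R^d$, and a set $X=\{\xb_j\}_{j\in[m]}$ of distinct points of $D$. Let $f^\sharp$ be an interpolant \eqref{model} of the values $f(\xb_j)$, for instance the min-norm one. We use the same comparison function and truncation level as \cite[Theorem 3.1]{LNS}:
\[
f^*(\xb)=\frac1N\sum_{k=1}^N\alpha(\omegab_k)\ind_{|\alpha(\omegab_k)|\le T}\exp(i\langle\omegab_k,\xb\rangle),\qquad T=\sqrt N\,\|f\|_\rho .
\]

\subsection{Main Results}

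\begin{definition}[{\bf Fill-in Distance}]
For $\xb\in D$, let $p(\xb)$ be the point of $X$ nearest to $\xb$, with ties broken by the smallest index. The fill-in distance is $h_X=\max_{\xb\in D}\|\xb-p(\xb)\|_2$.
\end{definition}

The next assumption is \cite[Assumption 3]{LNS}. It only names a constant, since $f^*-f^\sharp$ is a finite sum of exponentials.

\begin{assumption}
\label{as:L}
The function $f^*-f^\sharp$ is $L_f$-Lipschitz on $D$.
\end{assumption}

\begin{theorem}[{\bf Generalization Error Bound}]
\label{main}
Let $N\ge m$ and $\delta\in(0,1)$. Almost surely $\Ab$ has rank $m$, so interpolants exist. With probability at least $1-\delta$, every interpolant $f^\sharp$, with $L_f$ as in Assumption \ref{as:L}, satisfies
\begin{equation}
\label{bound}
\|f-f^\sharp\|_{L^2(D)}\le\sqrt{\vol(D)}\left(L_fh_X+\sqrt8\,\log\Big(\frac{2e}{\delta}\Big)\frac{\|f\|_\rho}{\sqrt N}\right).
\end{equation}
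\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{LNS} assumes Cauchy frequencies, points at mutual distance at least $K$, $\gamma\ge K^{-1}\log(m/\eta)$, and $N\ge C\eta^{-2}m\log(2m/\delta)$, so that in particular $N\ge m$. It asserts that, with probability at least $1-5\delta$,
\begin{equation}
\label{old}
\|f-f^\sharp\|_{L^2(D)}^2\le2\vol(D)I_1+4L_f^2h_X^2\vol(D)+2Ch_X^d(1+2\eta)\Big(\frac{2m}{1-2\eta}I_1+2I_2\Big),
\end{equation}
where, with $\tau=\log(2/\delta)$,
\[
I_1=(2+4\tau+32\tau^2)\|f\|_\rho^2/N,\qquad I_2=(1+4\tau+\sqrt{2\tau})\|f\|_\rho^2 .
\]
Here $\eta<1/2$ is understood, since $1-2\eta$ serves as a positive lower bound for an eigenvalue. To recover \eqref{old}, square \eqref{bound} using $(a+b)^2\le4a^2+\frac43b^2$. Since $\tau\ge\log2$, we have $(1+\tau)^2\le6\tau^2$, and therefore
\[
\|f-f^\sharp\|_{L^2(D)}^2\le\vol(D)\Big(4L_f^2h_X^2+\frac{64\tau^2\|f\|_\rho^2}{N}\Big)\le4L_f^2h_X^2\vol(D)+2\vol(D)I_1 .
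\]
Thus \eqref{old} holds even with its last term deleted.
\end{remark}

\subsection{Approximation Error Bound}

We estimate $f-f^*$ with respect to an arbitrary measure, so that one application covers both the domain and the sample points.

\begin{lemma}[{\bf Bound on Approximation Error}]
\label{approx}
Let $\mu$ be a fixed probability measure on $D$. With probability at least $1-\delta$,
\[
\|f-f^*\|_{L^2(\mu)}\le\sqrt2\,\log\Big(\frac{2e}{\delta}\Big)\frac{\|f\|_\rho}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
We may assume $T>0$, as otherwise $f=f^*=0$. For real numbers with $|t|\le s$,
\begin{equation}
\label{scalar}
\exp(t\ind_{s\le1})\le1+t+s^2 .
\end{equation}
Indeed, if $s\le1$ then $e^t\le1+t+t^2$, and if $s>1$ then $t+s^2\ge0$.

Put $W=\frac NT(f^*-f)$. Fix $\xb\in D$ and $\theta\in\{\pm1,\pm i\}$, and let
\[
s_k=|\alpha(\omegab_k)|/T,\qquad t_k=\re\big(\theta\,\alpha(\omegab_k)\exp(i\langle\omegab_k,\xb\rangle)\big)/T .
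\]
Then $|t_k|\le s_k$, $\E s_k^2=1/N$, and $\re(\theta W(\xb))=\sum_k(t_k\ind_{s_k\le1}-\E t_k)$. Independence, \eqref{scalar}, and $1+a\le e^a$ give
\begin{equation}
\label{mgf}
\E e^{\re(\theta W(\xb))}\le\prod_{k=1}^Ne^{-\E t_k}\Big(1+\E t_k+\frac1N\Big)\le e .
\end{equation}
The function $a\mapsto\cosh\sqrt a=\sum_{j\ge0}a^j/(2j)!$ is convex on $[0,\infty)$. By Jensen's inequality,
\[
\cosh\frac{\|W\|_{L^2(\mu)}}{\sqrt2}\le\int_D\frac{\cosh(\re W)+\cosh(\im W)}2\,d\mu=\frac14\sum_\theta\int_De^{\re(\theta W)}\,d\mu .
\]
Taking expectations and using \eqref{mgf}, we get $\E\exp(\|W\|_{L^2(\mu)}/\sqrt2)\le2e$. By Markov's inequality, $\|W\|_{L^2(\mu)}\le\sqrt2\log(2e/\delta)$ with probability at least $1-\delta$. Now multiply by $T/N=\|f\|_\rho/\sqrt N$.
\end{proof}

\subsection{Estimation Error Bound}

It remains to see that interpolants exist and to bound $f^*-f^\sharp$. Existence follows from a standard analyticity argument (compare \cite{Holz}). For the bound we move to the nearest sample point, as in \cite[Lemma 3.7]{LNS}, and then use that $f^\sharp=f$ there.

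\begin{proof}[Proof of Theorem \ref{main}]
For nonzero $\zb\in\C^m$, the real-analytic function $\omegab\mapsto\sum_j\bar z_j\exp(i\langle\omegab,\xb_j\rangle)$ is not identically zero, because distinct exponentials are linearly independent. Its zero set is therefore Lebesgue null. If the first $k$ columns of $\Ab$ do not span $\C^m$, condition on them and take $\zb\neq0$ orthogonal to them. The next column is almost surely not orthogonal to $\zb$, so it raises the rank. Since $N\ge m$, the rank of $\Ab$ is almost surely $m$.

Let $r=f-f^*$. On $X$ we have $f^\sharp-f^*=r$, so Assumption \ref{as:L} gives $|f^\sharp-f^*|\le L_fh_X+|r\circ p|$ on $D$. Hence
\[
|f-f^\sharp|\le L_fh_X+|r|+|r\circ p|\qquad\text{on }D .
\]
We may assume $\vol(D)>0$. Let $\mu$ be the average of the uniform distribution on $D$ and its image under $p$. This measure does not depend on the frequencies, and
\[
\int_D\big(|r|+|r\circ p|\big)^2d\xb\le2\int_D\big(|r|^2+|r\circ p|^2\big)\,d\xb=4\vol(D)\|r\|_{L^2(\mu)}^2 .
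\]
Thus $\|f-f^\sharp\|_{L^2(D)}\le\sqrt{\vol(D)}\,\big(L_fh_X+2\|r\|_{L^2(\mu)}\big)$, and Lemma \ref{approx} gives \eqref{bound}.
\end{proof}

\section{Error Analysis for Random Feature Operator Learning}
\label{Sec:Operator}

In the operator setting, interpolation is applied to inexact data, so we need to know how much it can amplify an error. Fix $\eta,\delta\in(0,1)$. The conditions below are those of \cite{LNS}, with the universal constant taken to be $8$.

\begin{definition}[{\bf Admissible Points}]
A set of $m$ points, together with its $N$ frequencies, is \emph{admissible} if the frequencies have the Cauchy density \eqref{cauchy}, the points are at mutual Euclidean distance at least $K>0$, and
\[
N\ge8\eta^{-2}m\log(2m/\delta),\qquad\gamma\ge K^{-1}\log(m/\eta).
\]
\end{definition}

\begin{lemma}[{\bf Stability of Min-Norm Interpolation}]
\label{stable}
For an admissible set, with probability at least $1-\delta/2$, the min-norm interpolant of every $\zb\in\C^m$ is everywhere bounded in modulus by $\|\zb\|_2/\sqrt{1-\eta}$.
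\end{lemma}

\begin{proof}
The squared modulus is at most $N\|\cb\|_2^2=N\zb^*(\Ab\Ab^*)^{-1}\zb$, so it suffices to show $\Ab\Ab^*\succeq N(1-\eta)\Ib$. Put $t=\eta/2$ and $\Bb=\E\Ab\Ab^*/N$. By \eqref{cauchy} and the condition on $\gamma$, all entries of $\Bb-\Ib$ lie in $[0,2t/m]$. Let $\Jb\succeq0$ be the all-ones matrix. Then $\Bb-\Ib-\frac tm\Jb$ has Frobenius norm at most $t$, and so $\Bb\succeq(1-t)\Ib$.

For Hermitian $\Hb$ and a unit vector $\qb$, the rank-one case of the Golden--Thompson inequality reads
\begin{equation}
\label{GT}
\tr e^{\Hb-t\qb\qb^*}\le\tr e^{\Hb}-(1-e^{-t})\,\qb^*e^{\Hb}\qb .
\end{equation}
To verify it, let $\Hb_s=\Hb-s\qb\qb^*$ and $g(s)=\qb^*e^{\Hb_s}\qb=-\frac d{ds}\tr e^{\Hb_s}$. Jensen's inequality in an eigenbasis gives $\qb^*e^{a\Hb_s}\qb\le g(s)^a$ for $a\in[0,1]$. By Duhamel's formula,
\[
g'(s)=-\int_0^1(\qb^*e^{a\Hb_s}\qb)(\qb^*e^{(1-a)\Hb_s}\qb)\,da\ge-g(s).
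\]
Hence $g(s)\ge e^{-s}g(0)$, and integrating over $[0,t]$ proves \eqref{GT}.

The columns $\qb_k$ of $\Ab/\sqrt m$ are independent unit vectors with $\E\qb_k\qb_k^*=\Bb/m$. For fixed $\Hb$ we thus have $\E\,\qb_k^*e^{\Hb}\qb_k\ge\frac{1-t}m\tr e^{\Hb}$. Apply \eqref{GT} to one column at a time, and use $1-e^{-t}\ge t-t^2/2$, to get
\[
\E\tr e^{-t\Ab\Ab^*/m}\le m\Big(1-\frac{(1-e^{-t})(1-t)}m\Big)^N\le m\exp\Big(-\frac Nm\big(t-\tfrac32t^2\big)\Big).
\]
If $\Ab\Ab^*$ has an eigenvalue below $N(1-2t)$, the trace exceeds $\exp(-\frac Nm(t-2t^2))$. By Markov's inequality, this has probability at most $m\exp(-Nt^2/(2m))\le\delta/2$.
\end{proof}

Let $F=S_\Vc\circ G\circ R_\Uc$. Let $\bar F$ be the min-norm interpolant of the values $F(\ub_\ell)$ at the points $\ub_\ell$, built from the same frequencies as $\hat F$. The following combines Assumptions 2 and 5 of \cite{LNS}.

\begin{assumption}
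\label{as:F}
For $j\in[m]$, the components $F_j$ and $\bar F_j$ are Lipschitz with constants $L_j$ and $\bar L_j$.
\end{assumption}

Let $U\subset\R^n$ be compact and put $h_\ub=\max_{\ub\in U}\min_\ell\|\ub-\ub_\ell\|_2$. Write $h_X$ and $h_Y$ for the fill-in distances of $X$ in $D_\Uc$ and of $Y$ in $D_\Vc$. We abbreviate the recovery errors by
\[
\varepsilon_\Uc(u)=\|u-R_\Uc S_\Uc u\|_{L^2(D_\Uc)},\qquad\varepsilon_\Vc(v)=\|v-R_\Vc S_\Vc v\|_{L^2(D_\Vc)},
\]
and set
\[
C_1=\sqrt{\frac{m\vol(D_\Vc)}{1-\eta}}\,\max_{j\in[m]}(L_j+\bar L_j),\qquad C_2=\frac{\|S_\Vc\|L_G\sqrt{M\vol(D_\Vc)}}{1-\eta}.
\]

\begin{theorem}[{\bf Generalization Error Bound for Operator Learning}]
\label{operator}
Let Assumptions \ref{as:G} and \ref{as:F} hold, and let $N\ge n$. Let $Y$ and $\{\ub_\ell\}_{\ell\in[M]}$ be admissible, each with its own cardinality, separation, and scale.

(a) With probability at least $1-\delta$, every $u\in\Uc$ with $S_\Uc u\in U$ satisfies
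\begin{equation}
\label{opbound}
\|G(u)-\hat G(u)\|_{L^2(D_\Vc)}\le L_G\,\varepsilon_\Uc(u)+\varepsilon_\Vc(v)+C_1h_\ub+C_2\max_{\ell\in[M]}\varepsilon_\Uc(u_\ell),
\end{equation}
where $v=G(R_\Uc S_\Uc u)$.

(b) Fix such a $u$. Suppose that $u,u_1,\dots,u_M$ and, almost surely, $v$ lie in the spaces $\Fc(\rho)$ of their respective recovery maps. Among these $M+2$ functions, let $\beta$ be the largest $\rho$-norm and $L$ the largest constant from Assumption \ref{as:L}. Put $\kappa=\sqrt8\,\beta\log(2e(M+2)/\delta)$. Then, with probability at least $1-2\delta$,
\begin{align*}
\|G(u)-\hat G(u)\|_{L^2(D_\Vc)}&\le(L_G+C_2)\sqrt{\vol(D_\Uc)}\Big(Lh_X+\frac\kappa{\sqrt N}\Big)\\
&\qquad+\sqrt{\vol(D_\Vc)}\Big(Lh_Y+\frac\kappa{\sqrt N}\Big)+C_1h_\ub .
\end{align*}
\end{theorem}

\begin{proof}
The map $R_\Uc$ is almost surely defined, by Theorem \ref{main}. Work on the event, of probability at least $1-\delta$, that Lemma \ref{stable} holds for both admissible sets. With $\ub=S_\Uc u$ we have $F(\ub)=S_\Vc v$, so
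\[
G(u)-\hat G(u)=\big(G(u)-v\big)+\big(v-R_\Vc S_\Vc v\big)+R_\Vc\big(F(\ub)-\hat F(\ub)\big).
\]
The first two terms have norms at most $L_G\varepsilon_\Uc(u)$ and $\varepsilon_\Vc(v)$. By Lemma \ref{stable}, the third has norm at most $\sqrt{\vol(D_\Vc)/(1-\eta)}\,\|F(\ub)-\hat F(\ub)\|_2$. Since $F-\bar F$ vanishes at the training point nearest to $\ub$,
\[
\|F(\ub)-\bar F(\ub)\|_2\le\sqrt m\,h_\ub\max_j(L_j+\bar L_j).
\]
The difference $\bar F-\hat F$ is the min-norm interpolant of the vectors $S_\Vc\big(G(R_\Uc S_\Uc u_\ell)-G(u_\ell)\big)$. Applying Lemma \ref{stable} to each component and summing the squares gives
\[
\|\bar F(\ub)-\hat F(\ub)\|_2^2\le\frac{\|S_\Vc\|^2L_G^2}{1-\eta}\sum_{\ell=1}^M\varepsilon_\Uc(u_\ell)^2 .
\]
These estimates add up to \eqref{opbound}.

For (b), apply Theorem \ref{main} to each of the $M+2$ functions with failure probability $\delta/(M+2)$, and insert the results into \eqref{opbound}. In the case of $v$, first condition on the frequencies of $R_\Uc$, which determine $v$ and are independent of those of $R_\Vc$.
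\end{proof}

\begin{remark}
The first assertion of \cite[Theorem 4.3]{LNS} is \eqref{opbound} with $2C_1$ and $\sqrt2C_2$ in place of $C_1$ and $C_2$. The second is the bound
\[
\mathcal O\big(N^{-1/2}+h_X+h_X^{d/2}+h_Y+h_Y^{d/2}+h_\ub\big)
\]
with probability at least $1-6\delta$, where the norms, the Lipschitz constants, and the dependence on $m,M,\eta,\delta$ are absorbed into $\mathcal O$. Part (b) gives this without the terms $h_X^{d/2}$ and $h_Y^{d/2}$.

We have written out three hypotheses that the proof in \cite{LNS} uses but its statement leaves partly implicit. Admissibility of $Y$ and $\{\ub_\ell\}$ underlies the two pseudo-inverse bounds in \cite[Lemma 4.2]{LNS}. The condition $S_\Uc u\in U$ is used there to find a training point within distance $h_\ub$. Finally, $v\in\Fc(\rho)$ is used when the function bound is applied to $v$.
\end{remark}

\section{Conclusion}

The error of a random feature interpolant is at most a Lipschitz term plus a Monte Carlo error, evaluated at the point itself and at the nearest sample. Together with the scalar inequality \eqref{scalar}, this proves the generalization bound of \cite{LNS} for any frequency density, including the Student's $t$ densities of \cite{YS}. Separation of the points and a large frequency scale are used only for stability, in the passage from functions to operators. As in \cite{LNS}, the Lipschitz constants in Assumptions \ref{as:L} and \ref{as:F} and the norm of $v$ depend on the sampled frequencies, and hence on $N$ and $\gamma$. We have not estimated them, and a priori control of these quantities is a natural next question.

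\end{document}
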